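# The price of privacy for model-agnostic learners of heterogeneous treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman-orthogonal learners estimate the conditional average treatment effect (CATE) at the oracle rate whenever the nuisance functions are learned fast enough, by any method. We determine what remains of this guarantee when the whole CATE function is published under differential privacy (DP). Let $H$ be the metric entropy of the CATE model, and let $\rho(m)$ be the product of the two nuisance errors of an arbitrary non-private learner trained on $m$ records. Without privacy, the optimal error is $\sqrt{H/n}+\rho(n)$. We prove that it is $\sqrt{H/(n\varepsilon)}+\rho(n\varepsilon/H)$ under pure DP and, up to logarithms, $\sqrt{H/(n\varepsilon)}+\rho(n\varepsilon/\sqrt H)$ under approximate DP. Our learners never privatize the nuisance functions and need to know neither $\rho$ nor the covariate distribution. Our lower bounds hold for every private mechanism. In particular, $n^{-1/4}$ nuisance rates always suffice for private quasi-oracle efficiency, and under pure DP their product $n^{-1/2}$ cannot be relaxed.

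## 1 Introduction

Orthogonal learners are popular for estimating treatment effects because they ask little of the first stage. Any machine learning (ML) method may be used for the propensity score and the outcome regression, and only its convergence rate enters the guarantee (Nie & Wager, 2021; Foster & Syrgkanis, 2023; Kennedy, 2023).

**Motivating example:** *A hospital wants to publish how the effect of a drug varies with age and blood pressure. To remove confounding, it must fit large models to complete patient records. These models stay inside the hospital, and nobody knows how to train them privately. How accurate can the published function be?*

Schröder, Melnychuk & Feuerriegel (2025) set the goal of a CATE learner that is model-agnostic, differentially private and quasi-oracle efficient. Their framework requires private nuisance estimates. They verify that privatization preserves the nuisance rates for parametric models of limited size, and they release complete functions for a Gaussian kernel second stage. This leaves open whether the goal can be reached with arbitrary nuisance learners and CATE models, and under which rates.

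In this paper, we answer both questions. The table gives the optimal error. Its last column gives the exact condition for the oracle rate $n^{-1/(2+\nu)}$ when $\varepsilon$ is fixed, $\rho(m)=m^{-\kappa}$, and the CATE lies in a smoothness class with entropy $\alpha^{-\nu}$ at scale $\alpha$.

| Privacy | Optimal error | Quasi-oracle efficiency if and only if |
|---|---|---|
| None | $\sqrt{H/n}+\rho(n)$ | $\kappa\ge 1/(2+\nu)$ |
| Approximate DP (up to logarithms) | $\sqrt{H/(n\varepsilon)}+\rho(n\varepsilon/\sqrt H)$ | $\kappa\ge 1/(2+\nu/2)$ |
| Pure DP | $\sqrt{H/(n\varepsilon)}+\rho(n\varepsilon/H)$ | $\kappa\ge 1/2$ |

Without privacy, the sample sizes needed by the two stages add. With privacy, the sample size needed by the first stage is *multiplied* by $H$ or $\sqrt H$. For example, take a Lipschitz CATE of one covariate and two nuisance rates $m^{-1/6}$. The three optimal rates are then $n^{-1/3}$, $n^{-2/7}$ and $n^{-1/4}$.

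*Why do standard tools not settle this?* One record can change a black-box nuisance estimate completely. The usual remedy repeats the whole analysis on many small folds, but this loses the oracle rate. The second-stage sample must instead be shared by all folds, so that each of its records affects every fit. Lower bounds face a different obstacle. The nuisance functions must really be learnable from the data, and a mechanism can check any nuisance estimate against the rest of the sample. We construct nuisance functions from martingales so that such checks reveal essentially nothing further.

**Our contributions:** (1) We give private learners of the whole CATE function that accept any non-private nuisance learner (Theorems 1 and 2). (2) We prove matching lower bounds (Theorem 3). (3) We derive sharp thresholds for private quasi-oracle efficiency, which separate pure from approximate DP (Corollaries 1 and 2).

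## 2 Related work

**CATE estimation:** Bounds of the form "oracle error plus second-order nuisance error" are due to Nie & Wager (2021), Foster & Syrgkanis (2023) and Kennedy (2023). Kennedy et al. (2024) study minimax rates for Hölder nuisance functions. We take the structure-agnostic view of Balakrishnan et al. (2023) and Jin & Syrgkanis (2024), in which only the accuracy of the nuisance estimates is assumed. Their pilot estimates are given in advance. Ours must be learned from the protected data, which is the source of the new rates.

**Differential privacy for black boxes:** Sample-and-aggregate (Nissim et al., 2007) and teacher–student learning (Papernot et al., 2017) privatize arbitrary procedures by splitting the data. Steinke & Steinke (2025) and Afzali et al. (2026) study the private evaluation of general black-box functions. We exploit the two-stage structure, so that only the nuisance term pays for splitting. Our lower bounds build on packing (Hardt & Talwar, 2010), fingerprinting (Bun et al., 2014) and the score attack (Cai et al., 2023).

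**DP in treatment effect estimation:** Niu et al. (2022) and Schröder et al. (2025) estimate the CATE from privately trained nuisance models. The closest work with non-private nuisance models is Lebeda et al. (2025). They average models fitted on separate folds and release the scalar average treatment effect.

**Research gap:** We know of no previous matching upper and lower bounds for privately releasing a CATE function when only nuisance rates are assumed.

## 3 Problem formulation

**Notation:** We write $\|f\|_{L_k}=(\mathbb E|f(X)|^k)^{1/k}$, and $\|\cdot\|_2$ for the Euclidean norm. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the overlap constant $c_0$ unless stated otherwise. Throughout, $0<\varepsilon\le1$ and
$$N:=n\varepsilon\ge1 .$$

**Setting:** We observe $n$ i.i.d. records $Z=(X,A,Y)\sim P$ with $A\in\{0,1\}$ and $Y\in[-1,1]$. The law of $X$ is arbitrary and unknown. The nuisance functions $\eta=(\pi,\mu)$ are $\pi(x)=P(A=1\mid X=x)$ and $\mu(x)=\mathbb E[Y\mid X=x,A=0]$. We assume $c_0\le\pi\le1-c_0$ for a known $c_0\in(0,1/4]$.

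**Estimand:** Under consistency and unconfoundedness, the CATE is $\tau(x)=\mathbb E[Y\mid X=x,A=1]-\mu(x)$.

### 3.1 An orthogonal loss

We use the loss associated with the doubly robust estimating equation of Robins (1994):
$$\mathcal L(z,g,\hat\eta)=a\,g(x)^2-2\phi(z,\hat\eta)\,g(x),\qquad \phi(z,\hat\eta)=\frac{a-\hat\pi(x)}{1-\hat\pi(x)}\,\big(y-\hat\mu(x)\big).$$
Estimates are always clipped so that $c_0\le\hat\pi\le1-c_0$ and $|\hat\mu|\le1$. Then $|\mathcal L|\le B:=4+8/c_0$ whenever $|g|\le2$. A direct calculation gives the orthogonality identity
$$\mathbb E[\phi(Z,\hat\eta)-A\tau(X)\mid X]=\frac{(\pi-\hat\pi)(\mu-\hat\mu)}{1-\hat\pi}(X).\tag{1}$$

### 3.2 Differential privacy

Two datasets are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal M(D)\in S)\le e^{\varepsilon}\Pr(\mathcal M(D')\in S)+\delta$$
for all neighbors $D,D'$ and all events $S$. It is *pure* DP if $\delta=0$. Our mechanisms output a whole function, which can afterwards be queried without limit.

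### 3.3 Problem statement

A *nuisance learner* $\mathcal A$ is any measurable, possibly randomized, map from datasets to pairs $(\hat\pi,\hat\mu)$. Fix nonincreasing functions $r_\pi,r_\mu:(0,\infty)\to(0,1]$ and put $\rho=r_\pi r_\mu$.

**Definition 1 (Learning curves).** $\mathcal A$ *has curves* $(r_\pi,r_\mu)$ *at* $P$ if, for every integer $m\ge1$, its output on $m$ i.i.d. records satisfies, with probability at least $0.99$,
$$\|\hat\pi-\pi\|_{L_4}\le r_\pi(m)\quad\text{and}\quad\|\hat\mu-\mu\|_{L_4}\le r_\mu(m).\tag{2}$$
The curves are *regular* if $\sqrt m\,r_\pi(m)$ and $\sqrt m\,r_\mu(m)$ are nondecreasing, so that neither decays faster than the parametric rate.

To define optimality, write $X=(V,W)$. Here $V$ contains the effect modifiers and $W$ is a Borel encoding of all other confounders in $[0,1]$. Let $\mathcal T$ be a class of functions of $V$ with values in $[-2,2]$. Let $\mathcal P(\mathcal T,\mathcal A)$ consist of all $P$ such that $\tau\in\mathcal T$ and $\mathcal A$ has the given curves at $P$. The *model-agnostic minimax error* is
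$$\mathfrak R_{\varepsilon,\delta}(\mathcal T)=\sup_{\mathcal A}\ \inf_{\hat g\ (\varepsilon,\delta)\text{-DP}}\ \sup_{P\in\mathcal P(\mathcal T,\mathcal A)}\ \inf\big\{\alpha:\ \Pr(\|\hat g-\tau\|_{L_2}>\alpha)\le10^{-3}\big\}.$$
The mechanism is chosen after $\mathcal A$. It may inspect $\mathcal A$, ignore it, and use unlimited computation.

## 4 Our framework

**Overview:** Let $\mathcal G$ be any finite set of functions of $X$ with values in $[-2,2]$. Examples are a net of $\mathcal T$, or all neural networks of a given architecture with finite-precision weights. Let $g^*$ minimize $\|g-\tau\|_{L_2}$ over $\mathcal G$. Both learners begin as follows, for a number of folds $K$ specified below.

Put $\ell=\lfloor N/4\rfloor$, and draw disjoint random subsamples $\tilde D$ and $D$ of size $\ell$. Split $\tilde D$ into $K$ folds of size $m=\lfloor\ell/K\rfloor$, and run $\mathcal A$ on fold $k$ to obtain $\hat\eta_k$. On the *shared* sample $D=(Z_1,\dots,Z_\ell)$, form the $K$ risks
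$$R_k(g)=\frac1\ell\sum_{i=1}^{\ell}\mathcal L(Z_i,g,\hat\eta_k).$$
A record thus either changes one risk arbitrarily or changes all risks slightly. If $\ell<K$, we output a fixed element of $\mathcal G$, and the bounds below are trivial.

Bold letters denote the vectors $\mathbf g=(A_ig(X_i))_{i\le\ell}$. On $\mathbb R^\ell$ we use $\langle\mathbf a,\mathbf b\rangle=\ell^{-1}\sum_ia_ib_i$ and the corresponding norm $\|\cdot\|$. Below, $C_1$ and $C_2$ are sufficiently large constants.

### 4.1 A learner under pure DP

Fix $\beta\in(0,1/2]$. Let $H=\log(|\mathcal G|/\beta)$, $J=\lceil C_1H\rceil$ and $K=2J+1$. Define the scaled excess risks
$$e_k(g)=\frac{\ell}{4B}\Big(R_k(g)-\min_{g'\in\mathcal G}R_k(g')\Big),$$
with order statistics $e_{(1)}(g)\le\dots\le e_{(K)}(g)$. For integers $|t|\le J$, put $U_t(g)=e_{(J+1+t)}(g)+t$. Put $U_t=+\infty$ for $t>J$ and $U_t=-\infty$ for $t<-J$. Let
$$S(g)=\min\Big\{t\in\{0,1,\dots\}:\ U_{-t}(g)\le\min_{g'\in\mathcal G}U_t(g')\Big\}.$$
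We release $\hat g=g$ with probability proportional to $e^{-S(g)/2}$. The score is a computable version of the inverse sensitivity (Asi & Duchi, 2020) of the rule that minimizes the median excess risk.

**Theorem 1 (Pure DP).** *For every $\mathcal A$, this learner is $(\varepsilon,0)$-DP. If $\mathcal A$ has curves $(r_\pi,r_\mu)$ at $P$, then with probability at least $1-\beta$,*
$$\|\hat g-\tau\|_{L_2}\lesssim\|g^*-\tau\|_{L_2}+\sqrt{\frac HN}+\rho\Big(\frac{cN}{H}\Big).$$

*Proof.* See Supplement B.1.

If $\rho(m)\lesssim m^{-1/2}$, the last term is absorbed by the second, however large $\mathcal G$ is. A larger model needs more folds, but its oracle error grows by exactly the amount that pays for them.

### 4.2 A learner under approximate DP

Fix $\beta,\delta\in(0,1/2]$. Let $L=\log(N/(\beta\delta))$, $H=\log|\mathcal G|+L$ and $K=\lceil C_1\sqrt{LH}\rceil$. Put $\Gamma=(\sqrt{8B}+4)/\sqrt\ell$.

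1. **Stable fits.** For a probability vector $\omega$ on $\mathcal G$, let $g_\omega=\sum_g\omega_gg$. Let $\omega_k$ minimize $F_k(\omega)=R_k(g_\omega)+\sum_g\omega_gR_k(g)$, and put $\mathbf f_k=\mathbf g_{\omega_k}$.

2. **Agreement weights.** With $\chi(x)=\min\{1,(2-x)_+\}$ and a radius $s>0$, put
$$w_k(s)=\Big(\frac1K\sum_{l=1}^K\chi\big(\|\mathbf f_k-\mathbf f_l\|/s\big)-\frac23\Big)_+,\qquad\Omega(s)=\sum_kw_k(s).$$
Let $\bar{\mathbf f}(s)=\sum_kw_k(s)\mathbf f_k/\Omega(s)$, with $\bar{\mathbf f}(s)=0$ if $\Omega(s)=0$.

3. **Radius.** Draw the threshold $0.15K+\mathrm{Lap}(12)$. Among $s=2^jK\Gamma$, $j=0,\dots,\lceil\log_2\ell\rceil$, let $\hat s$ be the first for which $\Omega(s)+\mathrm{Lap}(24)$ reaches it. All Laplace variables are independent. If no radius passes, output a fixed element of $\mathcal G$.

4. **Noisy labels.** Let $\mathbf y=\bar{\mathbf f}(\hat s)+\sigma\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(0,I_\ell)$ and $\sigma=C_2\sqrt{\ell L}\,\hat s/K$.

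5. **Release.** Let $\Delta=4+8\max_i|y_i|$ and $T(g)=\ell(\|\mathbf g\|^2-2\langle\mathbf y,\mathbf g\rangle)$. Release $\hat g=g\in\mathcal G$ with probability proportional to $\exp(-T(g)/(6\Delta))$.

Step 1 is $Q$-aggregation (Dai et al., 2012). We use it because it is stable even when $\mathcal G$ is not convex, which lets the folds share $D$. Step 2 adapts the agreement filters of Tsfadia et al. (2022) and Ashtiani & Liaw (2022) to inputs that all move at once. Steps 4 and 5 follow the noise-then-project idea of Nikolov et al. (2013).

**Theorem 2 (Approximate DP).** *For every $\mathcal A$, this learner is $(\varepsilon,\delta)$-DP. If $\mathcal A$ has curves $(r_\pi,r_\mu)$ at $P$, then with probability at least $1-\beta$,*
$$\|\hat g-\tau\|_{L_2}\lesssim\|g^*-\tau\|_{L_2}+\sqrt{\frac{LH}N}+\rho\Big(\frac{cN}{\sqrt{LH}}\Big).$$

*Proof.* See Supplement B.2.

## 5 Optimality

### 5.1 Lower bounds

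**Definition 2.** $\mathcal T$ *contains a $d$-cube of height $h$* if there are points $v_0,\dots,v_d$ such that every vector in $\{0\}\times[-h,h]^d$ equals $(g(v_0),\dots,g(v_d))$ for some $g\in\mathcal T$.

**Theorem 3 (Lower bounds).** *Let $\mathcal T$ contain a $d$-cube of height $h\le1/2$.*

*(a) If $\delta\le\varepsilon$, then*
$$\mathfrak R_{\varepsilon,\delta}(\mathcal T)\gtrsim\min\Big\{h,\ \sqrt{d/n}+\sqrt{hd/N}\Big\}.$$

*(b) Under pure DP,*
$$\mathfrak R_{\varepsilon,0}(\mathcal T)\gtrsim\min\Big\{h,\ \rho\big(C\max\{1,N/d\}\big)\Big\}.$$

*(c) If the curves are regular, $\delta\le\varepsilon/\sqrt d$ and $n\ge C$, then*
$$\mathfrak R_{\varepsilon,\delta}(\mathcal T)\gtrsim\min\Big\{h,\ \frac{\rho\big(C\max\{1,N\log n/\sqrt d\}\big)}{\log n}\Big\}.$$

*Proof.* See Supplement B.3. In (b), rare records reveal the confounding pattern, and the remaining records carry no information about the CATE. This construction does not suffice under approximate DP, which can release a pattern shared by several records. In (c), the propensity score is therefore the value of a martingale at an unknown time, and this time determines the CATE. Each rare record reveals the martingale at a random earlier time.

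### 5.2 Sharp rates

The two corollaries treat finitely many subgroup effects and complete functions. In both, approximate DP means $n^{-a}\le\delta\le1/n$ for a fixed $a\ge1$. The symbol $\approx$ denotes equality up to constants and powers of $\log n$, and $n$ is sufficiently large.

**Corollary 1 (Subgroup effects).** *Let the curves be regular, let $1\le d\le N$, and let $\mathcal T_d$ contain all functions $\{0,\dots,d\}\to[-2,2]$. Then*
$$\mathfrak R_{\varepsilon,0}(\mathcal T_d)\approx\sqrt{d/N}+\rho(N/d),\qquad\mathfrak R_{\varepsilon,\delta}(\mathcal T_d)\approx\sqrt{d/N}+\rho(N/\sqrt d).$$
*Moreover, the supremum of $\mathfrak R_{\varepsilon,0}(\mathcal T)$ over classes with $|\mathcal T|\le2^{d+1}$ equals the first rate up to constants.*

**Corollary 2 (Complete CATE functions).** *Fix $\varepsilon$ and $\nu>0$. Suppose that, for all small $\alpha$, the class $\mathcal T$ has a sup-norm $\alpha$-net of log-size $O(\alpha^{-\nu})$ and contains a cube of height $\alpha$ and dimension of order $\alpha^{-\nu}$. Let $r_\pi(m)=\min\{1,m^{-\kappa_\pi}\}$ and $r_\mu(m)=\min\{1,m^{-\kappa_\mu}\}$, where $\kappa_\pi,\kappa_\mu\in[0,1/2]$ and $\kappa=\kappa_\pi+\kappa_\mu>0$. Then, with constants that do not depend on $n$,*
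$$\mathfrak R_{\varepsilon,0}(\mathcal T)\asymp n^{-\frac1{2+\nu}}+n^{-\frac1{1/\kappa+\nu}},\qquad\mathfrak R_{\varepsilon,\delta}(\mathcal T)\approx n^{-\frac1{2+\nu}}+n^{-\frac1{1/\kappa+\nu/2}}.$$

*Proof of both corollaries.* See Supplement B.4.

Hölder balls of smoothness $\gamma$ on $[0,1]^q$ satisfy these conditions with $\nu=q/\gamma$, by the classical entropy bound and disjoint bump functions. Comparing exponents gives the thresholds in Section 1.

**A note on private nuisance models:** Theorem 1 cannot be obtained by privatizing the first stage. For an unknown $t$, let
$$\pi=\tfrac14+\tfrac12\mathbf 1\{W\le t\},\qquad Y=\tfrac12\mathbf 1\{W\le t\}+A\tau(V)+e,$$
where $|\tau|\le1/8$ and $e$ is independent centered noise with $|e|\le1/16$. The label $\mathbf 1\{W\le t\}$ can be read from $Y$. Estimating $t$ by the largest positively labeled $W$ gives curves of order $m^{-1/4}$, so Theorem 1 gives the oracle rate.

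A private estimator of either nuisance function that is accurate for all covariate laws would privately learn thresholds on $[0,1]$. For $\varepsilon=0.1$ and $\delta\le c/(n^2\log n)$, no sample size suffices for this (Alon et al., 2019).

## 6 Discussion

**Applicability:** Privacy holds for all datasets, whether or not the nuisance learner is accurate. The accuracy proofs use only boundedness, overlap and the bias bound implied by (1). They therefore also cover the DR-learner: replace the weight $A$ by $1$ and $\phi$ by the DR pseudo-outcome, and assume (2) for both outcome regressions.

**Limitations:** The second stages search over $\mathcal G$, so we do not claim computational efficiency. The approximate-DP bounds match only up to logarithms. The lower bounds are worst-case over learners and rely on rare, highly informative records. Particular nuisance classes may admit faster private rates, but any proof of such rates must assume more than learning curves.

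**Conclusion:** Private quasi-oracle efficiency does not require private nuisance models. In the model-agnostic setting it requires faster nuisance rates than without privacy, and we have determined the exact exponents.

## A Supporting lemmas

We use four standard facts. The first is from Balle et al. (2018), and the others are in Dwork & Roth (2014).

- **Subsampling.** A $(1,\delta)$-DP mechanism run on $n'$ of $n$ records, drawn without replacement, is $(\log(1+(e-1)n'/n),\delta)$-DP.
- **Exponential mechanism.** If a score $T$ has sensitivity $\Delta$, sampling $g$ proportionally to $e^{-\varepsilon'T(g)/(2\Delta)}$ is $(\varepsilon',0)$-DP. With probability at least $1-\beta'$, the score of the output is within $(2\Delta/\varepsilon')\log(|\mathcal G|/\beta')$ of the minimum.
- **Gaussian mechanism.** For $\varepsilon'<1$, the laws $\mathcal N(a,\sigma^2I)$ and $\mathcal N(a',\sigma^2I)$ satisfy the $(\varepsilon',\delta')$-DP inequality if $\sigma>\|a-a'\|_2\sqrt{2\log(1.25/\delta')}/\varepsilon'$.
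- **Above threshold.** The selection in Step 3 is $(1/3,0)$-DP if every query has sensitivity at most $2$.

Since $2\ell/n\le\varepsilon/2$, it suffices to show that our learners are $(1,0)$-DP and $(1,\delta)$-DP, respectively, as functions of $(\tilde D,D)$. In these arguments we fix the random seeds of $\mathcal A$.

Call fold $k$ *good* if $\hat\eta_k$ satisfies (2). Define
$$E_k(g)=\frac1\ell\sum_i\big(\phi(Z_i,\hat\eta_k)-A_i\tau(X_i)\big)(g-\tau)(X_i),\qquad\alpha^2=\|g^*-\tau\|_{L_2}^2+\rho(m)^2+\frac{\log(K|\mathcal G|/\beta)}{\ell}.$$
Expanding the loss gives
$$R_k(g)-R_k(\tau)=\|\mathbf g-\boldsymbol\tau\|^2-2E_k(g).\tag{3}$$

**Lemma 1 (Concentration).** *Let $K\ge C\log(1/\beta)$. With probability at least $1-\beta/2$, at least $0.9K$ folds are good, $\|\mathbf g^*-\boldsymbol\tau\|\le C\alpha$, and for all $g\in\mathcal G$ and all good $k$,*
$$\|g-\tau\|_{L_2}^2\le C\big(\|\mathbf g-\boldsymbol\tau\|^2+\alpha^2\big),\qquad|E_k(g)|\le\tfrac14\|\mathbf g-\boldsymbol\tau\|^2+C\alpha^2.\tag{4}$$

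*Proof.* Folds are good independently, each with probability at least $0.99$. By Hoeffding's inequality, the first claim fails with probability at most $\beta/4$.

Condition on the nuisance estimates, and write $u=\|g-\tau\|_{L_2}$. The mean of $\|\mathbf g-\boldsymbol\tau\|^2$ lies in $[c_0u^2,u^2]$. For good $k$, (1) and Hölder's inequality bound the mean of $E_k(g)$ by $\rho(m)u/c_0$ in absolute value. Both statistics average bounded i.i.d. terms with variance at most $Cu^2$.

By Bernstein's inequality and a union bound, with probability at least $1-\beta/4$ all of them are within $C(u\alpha+\alpha^2)$ of their means. The AM–GM inequality gives the bound for $g^*$ and the first part of (4). Hence $|E_k(g)|\le C\alpha(u+\alpha)\le C\alpha(\|\mathbf g-\boldsymbol\tau\|+\alpha)$, which gives the second part. ∎

On this event, (3) gives, for good $k$ and all $g\in\mathcal G$,
$$R_k(g)-R_k(\tau)\ge\tfrac12\|\mathbf g-\boldsymbol\tau\|^2-C\alpha^2,\qquad R_k(g^*)-R_k(\tau)\le C\alpha^2.\tag{5}$$

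**Lemma 2 (Stable fits).** *Replacing one record of $D$ moves each $\mathbf f_k$ by at most $\Gamma$. On the event of Lemma 1, $\|\mathbf f_k-\boldsymbol\tau\|\le C_3\alpha$ for every good $k$ and a constant $C_3$.*

*Proof.* The function $F_k(\omega)$ is $\|\mathbf g_\omega\|^2$ plus a linear function of $\omega$. First-order optimality gives
$$F_k(\omega)-F_k(\omega_k)\ge\|\mathbf g_\omega-\mathbf f_k\|^2.$$
Replacing a record changes $F_k$ by at most $4B/\ell$ everywhere. The new minimizer $\omega'$ therefore satisfies $\|\mathbf g_{\omega'}-\mathbf f_k\|^2\le8B/\ell$ on the old sample. Evaluating $g_{\omega'}$ on the new sample changes one coordinate by at most $4$. This proves the first claim.

Since $E_k$ is affine, (3) and (4) give
$$F_k(\omega)-2R_k(\tau)=\|\mathbf g_\omega-\boldsymbol\tau\|^2+\sum_g\omega_g\big(\|\mathbf g-\boldsymbol\tau\|^2-4E_k(g)\big)\ge\|\mathbf g_\omega-\boldsymbol\tau\|^2-C\alpha^2.$$
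By (5), the left side is at most $C\alpha^2$ at the point mass on $g^*$, and hence at $\omega_k$. ∎

**Lemma 3 (Stable averaging).** *Let $K\ge30$ and $s\ge K\Gamma$. Suppose that $(\mathbf f_k')$ is obtained from $(\mathbf f_k)$ either by changing one vector $\mathbf f_{k_0}$ arbitrarily, or by moving every vector by at most $\Gamma$. Then $|\Omega(s)-\Omega'(s)|\le2$. If $\Omega(s)\ge K/10$, then $\|\bar{\mathbf f}(s)-\bar{\mathbf f}'(s)\|\le151s/K$.*

*Proof.* In the first case, $w_{k_0}$ changes by at most $1/3$ and every other weight by at most $1/K$. In the second case, every weight changes by at most $2\Gamma/s\le2/K$. Thus $\sum_k|w_k-w_k'|\le2$.

Let $\Omega\ge K/10$, so that $\Omega'>0$. The distributions $w/\Omega$ and $w'/\Omega'$ are within total variation $2/\Omega$. We can therefore couple indices $I,I'$ drawn from them so that, except with probability $3/\Omega\le30/K$, they are equal and, in the first case, differ from $k_0$. Then $\|\mathbf f_I-\mathbf f'_{I'}\|\le\Gamma\le s/K$.

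In all outcomes, $\mathbf f_I$ is within $2s$ of more than $2K/3$ of the $\mathbf f_l$, and $\mathbf f'_{I'}$ is within $2s$ of more than $2K/3$ of the $\mathbf f'_l$. Some index $l\ne k_0$ belongs to both sets. Hence $\|\mathbf f_I-\mathbf f'_{I'}\|\le4s+\Gamma\le5s$. Taking expectations gives the bound $s/K+150s/K$. ∎

The last lemma is a score attack in the sense of Cai et al. (2023). Let $f(x)=30x^2(1-x)^2\mathbf 1\{0\le x\le1\}$. This density is continuously differentiable, and its score $\psi=f'/f$ has mean $0$ and variance $40$.

**Lemma 4 (Tracing).** *Let $\theta_j-1$ and $\xi_{ij}$, for $j\le d$ and $i\le k$, be i.i.d. with density $f$. Fix $Q_1,\dots,Q_k>0$ and put $t_i=\theta-Q_i\xi_i$. Let $\hat\theta\in[1,2]^d$ be an $(\varepsilon,\delta)$-DP function of $(t_1,\dots,t_k)$. If $\delta\le\varepsilon/\sqrt d$ and $\varepsilon\sum_iQ_i^{-1}\le\sqrt d/51$, then*
$$\Pr\big(\|\hat\theta-\theta\|_2^2\ge d/320\big)\ge1/320.$$

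*Proof.* Integrating by parts in each $\theta_j$ against the joint density of $(\theta,t_1,\dots,t_k)$ gives
$$d=\mathbb E\big[(\hat\theta-\theta)^\top\psi(\theta-1)\big]+\sum_iQ_i^{-1}\,\mathbb ET_i,\qquad T_i=(\hat\theta-\theta)^\top\psi(\xi_i),$$
where $\psi$ acts coordinatewise. With $\mathcal E=\mathbb E\|\hat\theta-\theta\|_2^2$, the first term is at most $\sqrt{40d\,\mathcal E}$.

Let $\hat\theta'$ be computed after replacing $\xi_i$ by an independent copy, and put $T_i'=(\hat\theta'-\theta)^\top\psi(\xi_i)$. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\sqrt{40d}$. Given $\theta$ and both datasets, $|T_i|$ and $|T_i'|$ are at most $\sqrt d\,\|\psi(\xi_i)\|_2$. Integrating the DP inequality over the tails of their positive and negative parts, and using $\varepsilon\le1$, yields
$$\mathbb ET_i\le\mathbb ET_i'+2\varepsilon\,\mathbb E|T_i'|+2\delta\sqrt d\;\mathbb E\|\psi(\xi_i)\|_2\le4\varepsilon\sqrt{40d}.$$
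Thus $d\le\sqrt{40d\,\mathcal E}+d/2$, so $\mathcal E\ge d/160$. The claim follows because $\|\hat\theta-\theta\|_2^2\le d$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Privacy.** A record of $\tilde D$ affects one $e_k(g)$, so it shifts the order statistics by at most one rank. A record of $D$ changes every $e_k(g)$ by at most $1$. In both cases, with primes for the neighboring dataset, $U'_t\le U_{t+1}$ and $U_t\le U'_{t+1}$ for all $t$. If $S(g)=t$, then
$$U'_{-t-1}(g)\le U_{-t}(g)\le\min_{g'}U_t(g')\le\min_{g'}U'_{t+1}(g'),$$
so $S'(g)\le t+1$. By symmetry, $S$ has sensitivity $1$, and the release is $(1,0)$-DP.

**Accuracy.** A minimizer of $U_0$ has score $0$. Hence $t:=S(\hat g)\le4H\le J/2$ with probability at least $1-\beta/2$. Assume this and the event of Lemma 1.

At least $J+1-t>K/4$ folds satisfy $e_k(\hat g)\le e_{(J+1-t)}(\hat g)$. At least as many satisfy $e_{k'}(g^*)\ge e_{(J+1+t)}(g^*)$. We may therefore choose both $k$ and $k'$ good. The inequality $U_{-t}(\hat g)\le U_t(g^*)$ gives $e_k(\hat g)\le e_{k'}(g^*)+2t$. By (5),
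$$\tfrac12\|\hat{\mathbf g}-\boldsymbol\tau\|^2-C\alpha^2\le\frac{4B}{\ell}e_k(\hat g)\le\frac{4B}{\ell}\big(e_{k'}(g^*)+2t\big)\le C\alpha^2.$$
Now (4) gives $\|\hat g-\tau\|_{L_2}\lesssim\alpha$. Finally, $\ell\asymp N$, $m\ge cN/H$ and $\log K\lesssim H$. ∎

Without privacy, one can output a minimizer of $U_0$ with $K\asymp\log(1/\beta)$. The same argument with $t=0$ recovers the known upper bound in the first row of the table.

### B.2 Proof of Theorem 2

Let $\mathcal N_0$ be the event that all Laplace variables in Step 3 have absolute value below $K/40$. Since $K\ge C_1L$,
$$\Pr(\mathcal N_0^c)\le(\log_2\ell+3)e^{-K/960}\le\beta\delta/8.$$
On $\mathcal N_0$, a radius passes if $\Omega(s)\ge K/5$, and it passes only if $\Omega(s)\ge K/10$.

**Privacy.** Fix two neighboring datasets, with output laws $\Pr$ and $\Pr'$. By Lemma 2, their fits satisfy the hypothesis of Lemma 3. Hence Step 3 is $(1/3,0)$-DP. Call its outcome *safe* if no radius passes, or if $\Omega(\hat s)\ge K/10$ on the first dataset. Under $\Pr$, an unsafe outcome has probability at most $\delta/8$.

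For a safe radius $s$, the two means in Step 4 are within Euclidean distance $151\sqrt\ell\,s/K$. For large $C_2$, the two laws of $\mathbf y$ thus satisfy the $(1/3,\delta/4)$-DP inequality. For fixed $\mathbf y$, the score $T$ has sensitivity $\Delta$, so Step 5 is $(1/3,0)$-DP. For every set $\mathcal S$ of outputs,
$$\Pr(\mathcal S)\le\frac\delta8+\sum_{s\text{ safe}}\Pr(s)\Big(e^{2/3}\,{\Pr}'(\mathcal S\mid s)+\frac\delta4\Big)\le e\,{\Pr}'(\mathcal S)+\delta.$$

**Accuracy.** Assume $\mathcal N_0$ and the event of Lemma 1, and put $\bar\alpha^2=\alpha^2+LH/\ell$. If $s\ge2C_3\alpha$, all good fits are within $s$ of each other. Then $\Omega(s)\ge0.9(0.9-2/3)K>K/5$, so $s$ passes. The largest radius is at least $4$, which bounds all distances between fits, so it passes too. Hence
$$\hat s\le\max\{K\Gamma,4C_3\alpha\}\lesssim\bar\alpha.$$
Every fit with positive weight is within $2\hat s$ of more than $2K/3$ fits, and thus of a good one. Therefore $\|\bar{\mathbf f}(\hat s)-\boldsymbol\tau\|\lesssim\bar\alpha$. The choice of $K$ and the inequality $\hat s\ge K\Gamma$ give
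$$\sigma\sqrt{H/\ell}\lesssim\hat s\lesssim\bar\alpha,\qquad\sigma\ge\sqrt L.$$

Each of the following fails with conditional probability at most $\beta/8$:

- $\max_i|\xi_i|\lesssim\sqrt L$, which implies $\Delta\lesssim\sigma^2$;
- $|\langle\boldsymbol\xi,\mathbf g-\mathbf g^*\rangle|\lesssim\sqrt{H/\ell}\,\|\mathbf g-\mathbf g^*\|$ for all $g\in\mathcal G$;
- $T(\hat g)\le T(g^*)+C\Delta H$.

Expanding the last inequality gives
$$\|\hat{\mathbf g}-\boldsymbol\tau\|^2\le\|\mathbf g^*-\boldsymbol\tau\|^2+2\langle\mathbf y-\boldsymbol\tau,\hat{\mathbf g}-\mathbf g^*\rangle+\frac{C\sigma^2H}{\ell}\lesssim\bar\alpha^2+\bar\alpha\|\hat{\mathbf g}-\boldsymbol\tau\|.$$
Thus $\|\hat{\mathbf g}-\boldsymbol\tau\|\lesssim\bar\alpha$. Conclude with (4) and $m\ge cN/\sqrt{LH}$. ∎

### B.3 Proof of Theorem 3

In all constructions, $Y\in\{-1,1\}$. A law of $(A,Y)$ is then determined by the three moments $\mathbb EA$, $\mathbb EY$ and $\mathbb E[AY]$, and is affine in them. Given the covariates, these moments are
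$$\mathbb EA=\pi,\qquad\mathbb EY=\mu+\pi\tau,\qquad\mathbb E[AY]=\pi\,\mathbb EY+\pi(1-\pi)\tau.\tag{6}$$

#### Part (a)

This is Assouad's argument; see Acharya et al. (2021) for its private form. Take $\pi=1/2$, $\mu=0$ and $W=0$, and let $\mathcal A$ always output $(1/2,0)$. Let $V=v_j$ with probability $p/d$ for each $j\ge1$, and $V=v_0$ otherwise. Let $\tau(v_j)=\pm s$ with independent uniform signs.

Suppose that flipping one sign changes the output law by at most $1/2$ in total variation. Then each sign is estimated wrongly with probability at least $1/4$. With probability at least $1/8$, at least $d/8$ signs are wrong, and the error is at least $s\sqrt{p/8}$.

The supposition holds for $p=1$ and $s=\min\{h,c\sqrt{d/n}\}$, by Pinsker's inequality. It also holds for $s=h$ and $p=\min\{1,d/(2Nh)\}$. Indeed, the two samples can be coupled to differ in $nps/(2d)$ records on average, and each differing record contributes at most $\varepsilon+\delta\le2\varepsilon$ to the total variation. These two choices prove (a).

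#### Common design for (b) and (c)

A record is a *key* with probability $p\le1/2$ and is *ordinary* otherwise. An ordinary record has $X=(v_j,w)$, with $(j,w)$ uniform on $[d]\times[M]$. The integer $M$ will be sufficiently large, independently of the mechanism. A key has $V=v_0$, a uniform pair $(A,Y)$, and a message encoded in $W$. At $V=v_0$ our learners output $(1/2,0)$, which is exact.

Two ordinary records share their covariates with probability at most $n^2/M$. For any output $\hat g$, let $\hat g_j$ be the average of $\hat g(v_j,w)$ over $w\in[M]$. By Jensen's inequality,
$$\|\hat g-\tau\|_{L_2}^2\ge\frac1{2d}\sum_{j=1}^d\big(\hat g_j-\tau(v_j)\big)^2.\tag{7}$$

#### Part (b)

**The distributions.** We add keys to a sign mixture of the type used by Robins et al. (2009). Put
$$m_0=2000\max\{1,N/d\},\quad p=\frac5{m_0},\quad u=\frac{r_\pi(m_0)}4,\quad b=\min\Big\{\frac{r_\mu(m_0)}3,\frac h{6u}\Big\}.$$
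For $\theta\in\{\pm1\}^d$ and $\zeta\in\{\pm1\}^{d\times M}$, give the ordinary record at $(j,w)$ the moments
$$\mathbb EA=\tfrac12+u\zeta_{jw},\qquad\mathbb EY=b\theta_j\zeta_{jw},\qquad\mathbb E[AY]=\tfrac12b\theta_j\zeta_{jw}.$$
By (6), $\tau(v_j)=-ub\theta_j/(1/4-u^2)$. Its absolute value lies between $4ub$ and $16ub/3\le h$. Both conditional outcome means are at most $2b$ in absolute value, so this is a valid law. Every key carries the message $(\theta,\zeta)$.

**The learner.** If it sees a key, $\mathcal A$ outputs the true nuisance functions. Otherwise it outputs $(1/2,0)$, with errors at most $u$ and $2b$. So (2) always holds for $m\le m_0$. For $m>m_0$, a key appears with probability at least $1-e^{-5}>0.99$. All these distributions thus lie in $\mathcal P(\mathcal T,\mathcal A)$.

**Packing.** Draw $\zeta$ uniformly. Let $E$ be the event that the ordinary covariates are distinct and there are at most $4np$ keys. Then $\Pr(E)\ge3/4-n^2/M$. Let $D^0$ be the dataset with all messages erased. Averaging over $\zeta_{jw}$ makes $(A,Y)$ uniform, so the law of $D^0$ restricted to $E$ does not depend on $\theta$.

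By the Gilbert–Varshamov bound, there is a set $\Theta$ of at least $\max\{2,e^{d/8}\}$ sign vectors with pairwise Hamming distance at least $d/4$. The sets
$$\mathcal S_\theta=\Big\{g:\ \frac1d\sum_j\big(g_j-\tau_\theta(v_j)\big)^2<(2ub)^2\Big\},\qquad\theta\in\Theta,$$
are disjoint. Since $4np\varepsilon\le d/100$, group privacy gives
$$\sum_{\theta\in\Theta}{\Pr}_\theta(\hat g\in\mathcal S_\theta,\,E)\le e^{d/100}\sum_{\theta\in\Theta}\Pr\big(\hat g(D^0)\in\mathcal S_\theta,\,E\big)\le e^{d/100}\le0.53\,|\Theta|.$$
For large $M$, some $(\theta,\zeta)$ therefore has $\Pr(\hat g\notin\mathcal S_\theta)\ge1/5$. On that event, (7) shows that the error is at least $ub\gtrsim\min\{h,\rho(m_0)\}$. This proves (b).

With $m_0=100n$ instead, $E$ excludes keys altogether and no privacy assumption is needed. This gives the nuisance term in the first row of the table.

#### Part (c)

Let $\Lambda=\sqrt{2\log n}$. For a large constant $C_4$ and a small constant $c_1\le1/4$, put
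$$m_0=C_4\max\Big\{1,\frac{N\log n}{\sqrt d}\Big\},\quad p=\frac1{m_0},\quad u=\frac{c_1r_\pi(m_0)}\Lambda,\quad b=\min\Big\{\frac{c_1r_\mu(m_0)}\Lambda,\frac h{3u}\Big\},\quad\lambda=\frac bu.$$
We show that the error is at least a constant times $ub\asymp\min\{h,\rho(m_0)/\log n\}$.

**Step 1: A martingale of laws with a deterministic CATE.** Consider the Wright–Fisher diffusion on $[0,1]$,
$$\mathrm d\Pi_t=u\sqrt{\Pi_t(1-\Pi_t)}\,\mathrm d\mathcal B_t,\qquad\Pi_0=\tfrac12,\qquad0\le t\le2,$$
where $\mathcal B$ is a Brownian motion. Let $\mathcal F_t$ be the history of $\Pi$ up to time $t$. By Itô's formula, both $\Pi_t$ and $e^{u^2t}\Pi_t(1-\Pi_t)$ are martingales.

For $x\in[0,1]$, let $q(x,t)$ be the signed law of total mass one with moments
$$\mathbb EA=x,\qquad\mathbb EY=\lambda(x-\tfrac12),\qquad\mathbb E[AY]=\tfrac12\lambda x-\lambda e^{u^2t}x(1-x).$$
Then $q(\Pi_t,t)$ is a martingale. By (6), the law $q(x,t)$ has propensity score $x$, and its CATE and control mean are
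$$\tau_t=-\lambda(e^{u^2t}-1),\qquad\mu(x,t)=\lambda(x-\tfrac12)-x\tau_t.$$
The CATE depends on $t$ alone. It satisfies $|\tau_t|\le3ub\le h$ and $ub\le|\mathrm d\tau_t/\mathrm dt|\le2ub$.

Let $[x]$ be the projection of $x$ onto $[\frac12-u\Lambda,\frac12+u\Lambda]\subseteq[\frac14,\frac34]$. Under $q([x],t)$, both conditional outcome means are at most $b\Lambda+3ub<1$ in absolute value, so it is a probability law.

The quadratic variation of $\Pi$ grows at rate at most $u^2/4$. The exponential martingale inequality and the Burkholder–Davis–Gundy inequality give
$$\Pr(|\Pi_t-\tfrac12|>us)\le2e^{-s^2},\qquad\mathbb E|\Pi_t-\Pi_{t'}|^4\le Cu^4|t-t'|^2.\tag{8}$$
The first bound implies $\mathbb E|\Pi_t-[\Pi_t]|\le u/n^2$. Also, $q(\cdot,t)$ is $C(1+\lambda)$-Lipschitz in total variation. With the martingale property, this gives, for every $t\le2$,
$$\mathbb E\,\big\|q([\Pi_t],t)-\mathbb E\big[q([\Pi_2],2)\mid\mathcal F_t\big]\big\|_{\mathrm{TV}}\le C(u+b)/n^2\le C/n^2.\tag{9}$$

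**Step 2: The distributions.** Draw $\theta\in[1,2]^d$ as in Lemma 4. Independently, draw i.i.d. paths $\Pi^{jw}$ for $(j,w)\in[d]\times[M]$. These define a distribution $P_{\theta,\Pi}$ as follows.

- The ordinary record at $(j,w)$ has $(A,Y)\sim q([\Pi^{jw}_{\theta_j}],\theta_j)$. Thus $\tau(v_j)=\tau_{\theta_j}$.
- A key draws $Q$ uniformly from $(0,1)$ and resets it to $0$ if it is below $n^{-2}$. It then draws $\xi\in[0,1]^d$ with i.i.d. coordinates of density $f$, and sets $t=\theta-Q\xi$. Its message is $\big(Q,t,(\Pi^{jw}_{t_j})_{j,w}\big)$.

Note that $0\le t_j\le\theta_j$. A key never reveals a path beyond the true time.

**Step 3: The learner has the required curves.** The learner selects a key with the smallest $Q$, denoted $Q_*$, and outputs
$$\hat\pi(v_j,w)=[\Pi^{jw}_{t_j}],\qquad\hat\mu(v_j,w)=\mu\big([\Pi^{jw}_{t_j}],t_j\big).$$
If there is no key, it uses $t=0$, and we set $Q_*=1$. In both cases $\theta_j-t_j\le2Q_*$, and $t$ is independent of the paths.

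With $m$ records, $\Pr(Q_*>s)\le e^{-mps}$. Hence $\mathbb EQ_*^2\le2a_m^4$, where $a_m=\min\{1,\sqrt{m_0/m}\}$. Pointwise, $|\hat\mu-\mu|\le C\lambda|\hat\pi-\pi|+CubQ_*$. By (8), for every $\theta$,
$$\mathbb E\big[\|\hat\pi-\pi\|_{L_4}^4\mid\theta\big]\le C(ua_m)^4,\qquad\mathbb E\big[\|\hat\mu-\mu\|_{L_4}^4\mid\theta\big]\le C(ba_m)^4.\tag{10}$$

We need these bounds for fixed paths. The corresponding expectations given $(\theta,\Pi)$ are averages of $dM$ bounded terms that are independent given $\theta$. By Chebyshev's inequality, they satisfy (10) with $2C$ in place of $C$, simultaneously for all $m<5n^2/p$, with probability tending to one as $M\to\infty$.

For such $(\theta,\Pi)$, Markov's inequality bounds the two errors by $Cua_m$ and $Cba_m$ with probability at least $0.99$. Monotonicity and regularity give $r(m_0)a_m\le r(m)$ for both curves. So (2) holds when $c_1$ is small. For $m\ge5n^2/p$, a key with $Q=0$ appears with probability above $0.99$, and the learner is exact. Therefore
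$$\Pr\big(P_{\theta,\Pi}\in\mathcal P(\mathcal T,\mathcal A)\big)\to1\qquad(M\to\infty).\tag{11}$$

**Step 4: Ordinary records can be generated without $\theta$.** Consider a modified experiment with the same keys, in which the ordinary record at $(j,w)$ has $(A,Y)\sim q([\Pi^{jw}_2],2)$.

Condition on $\theta$, on every path $\Pi^{jw}$ up to time $\theta_j$, on the keys, and on the ordinary covariates. Since $t_j\le\theta_j$, the keys give no further information about the futures of the paths. If the ordinary covariates are distinct, the ordinary pairs $(A,Y)$ are conditionally independent in both experiments. Their conditional laws are the two laws compared in (9), at $t=\theta_j$. Hence the two joint laws of $\theta$ and the dataset are within total variation
$$n^2/M+C/n.\tag{12}$$

**Step 5: Tracing the keys.** Given a private $\hat g$, let $\hat\theta_j$ minimize $|\hat g_j-\tau_t|$ over $t\in[1,2]$. The derivative bound in Step 1 and (7) give
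$$\|\hat g-\tau\|_{L_2}^2\ge\frac{(ub)^2}{2d}\|\hat\theta-\theta\|_2^2.\tag{13}$$

In the modified experiment, condition on the complete paths, the positions of the keys, all ordinary records, and the variables $(Q_i,A_i,Y_i)$ of the keys. These are jointly independent of $\theta$ and the $\xi_i$. Key $i$ is now a function of $t_i$ alone. So $\hat\theta$ is an $(\varepsilon,\delta)$-DP function of the $t_i$.

With probability at least $1-1/n$, no key has $Q_i=0$. Moreover,
$$\mathbb E\Big[\varepsilon\sum_{i:\,Q_i>0}Q_i^{-1}\Big]=2Np\log n\le\frac{2\sqrt d}{C_4}.$$
For large $C_4$, Markov's inequality shows that Lemma 4 applies with probability at least $0.9-1/n$. Thus, in the modified experiment, $\|\hat\theta-\theta\|_2^2\ge d/320$ with probability at least $1/400$.

Take $n\ge C$ and then $M$ large. By (11) and (12), some $P_{\theta,\Pi}\in\mathcal P(\mathcal T,\mathcal A)$ gives this event probability above $10^{-3}$. By (13), the error on this event is at least $ub/26$. This proves (c). ∎

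### B.4 Proofs of Corollaries 1 and 2

Regular curves satisfy $\rho(m)/x\le\rho(xm)\le\rho(m)$ for $x\ge1$. Constant and logarithmic factors can therefore be moved out of the argument of $\rho$. We apply Theorems 1 and 2 with $\beta=10^{-3}$, so that $L=O(\log n)$.

**Corollary 1.** For the upper bounds, let $\mathcal G$ be a grid of mesh $1/n$ in $\mathcal T_d$, which has log-size $O(d\log n)$. For the lower bounds, apply Theorem 3 with $h=1/2$. Its conditions on $\delta$ hold because $1\le d\le N$ implies $1/n\le\varepsilon/\sqrt d$.

For the last claim, apply Theorem 1 with $\mathcal G=\mathcal T$. The proofs of Theorem 3(a), with $s=h$, and Theorem 3(b) each use $2^d$ CATE functions. Their union gives the matching lower bound. ∎

**Corollary 2.** Let $\alpha$ be the claimed rate. In the pure case,
$$\sqrt{\alpha^{-\nu}/n}+(n\alpha^{\nu})^{-\kappa}\asymp\alpha.$$
In the approximate case, the same relation holds with $(n\alpha^{\nu/2})^{-\kappa}$ as the second term. Theorems 1 and 2, applied to an $\alpha$-net, give the upper bounds. Theorem 3, with $h=\alpha$ and $d\asymp\alpha^{-\nu}$, gives the lower bounds. Its conditions on $\delta$ hold for large $n$, since $d=o(n)$ and $\varepsilon$ is fixed. ∎
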